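# Do High Degrees Restore Consensus Acceleration over Slowly Time-Varying Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of smooth strongly convex functions over a network in which $\Delta$ links change per round. In the known unweighted networks that defeat consensus acceleration, $\Delta$ is at least of the order of the maximum degree. We show that this is necessary, and we determine the communication complexity up to absolute constants in terms of $\Delta$ and the extreme nonzero Laplacian eigenvalues $\lambda\le\Lambda$. With $\chi=\Lambda/\lambda$ and objective condition number $\kappa$, the complexity for $\lambda\le1\le\Delta$ is
$$\Theta\Big(\big(\sqrt\chi+\chi\min\{1,\Delta/\Lambda\}\big)\sqrt\kappa\,\log\tfrac1\varepsilon\Big).$$
We also settle the cases $\Delta<1$ and $\lambda>1$. No connected subgraph has to persist. The optimal method uses the link schedule in advance. Without this knowledge, the same rate is attained with long messages, up to a factor logarithmic in the number of nodes.

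## 1 Introduction

Consider the decentralized problem
$$\min_x\ f(x)=\frac1n\sum_{v=1}^n f_v(x),\tag{1}$$
where $f_v$ is $L$-smooth, $\mu$-strongly convex and known only to node $v$. Nodes talk to their neighbours in synchronous rounds, and the cost of a method is the number of rounds. It depends on $\kappa=L/\mu$ and on the condition number $\chi$ of the graph Laplacian. On a static graph the dependence on $\chi$ can be lowered from $\chi$ to $\sqrt\chi$. This is called consensus acceleration.

### 1.1 Time-Varying Networks

Metelev, Rogozin, Kovalev and Gasnikov [10] asked whether acceleration survives when only $\Delta$ links change per round. Their hard networks exchange the positions of vertices in a tree. Each exchange rewires a whole neighbourhood, so $\Delta$ is at least of the order of the maximum degree.

*What happens if the entire network changes fewer links per round than a single vertex has?* The maximum degree is within a factor of two of the largest Laplacian eigenvalue. We therefore need the complexity as a function of the two extreme eigenvalues separately.

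### 1.2 Related work

The complexity of (1) is $\Theta(\sqrt{\chi\kappa}\log\frac1\varepsilon)$ on static networks [14] and $\Theta(\chi\sqrt\kappa\log\frac1\varepsilon)$ under arbitrary changes [7]. From now on we quote only the network factor.

For unweighted Laplacians, [10] proves the lower bounds $\chi$, $\chi/\log\chi$ and $\chi^{d/(d+1)}$ for polynomially many, logarithmically many and $12(d-1)$ changes per round, respectively. The follow-up [11] obtains $\Omega(\chi)$ with two changes per round, where $\chi$ refers to specially *weighted* Laplacians. Expanders are used in [15] for lower bounds under global conditioning.

Positive results for adversarial changes have needed other restrictions. These include rare change times [13] and a persistent connected skeleton [10], an assumption related to interval connectivity [8]. The closest result is the windowed Chebyshev method WAVE of Dvinskikh et al. [3]. Its factor is $\sqrt\chi+\chi/q$ when detected changes are $q$ rounds apart. It is $\sqrt\chi+\min\{\beta\chi^2,\chi\}$ when the normalized Laplacian moves by at most $\beta$ in norm per round. One edge change already gives $\beta=2/\Lambda$, so for $\lambda\le1\le\Delta$ neither bound improves on $\chi$.

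### 1.3 Contributions

Let $\bar\lambda=\max\{1,\lambda\}$. We prove that, in the algorithm class of [7, 10], the optimal network factor is
$$T=\sqrt\chi+\min\Big\{\chi,\ \ \Delta\chi,\ \ \frac{\sqrt\Delta}{\lambda}+\frac{\Delta}{\lambda\bar\lambda}\Big\}.\tag{2}$$

**Table 1.** Network factors for $\lambda\le1$. A rate $\Delta<1$ means one edge change per $1/\Delta$ rounds.

| Changes per round | Earlier upper bound | Optimal factor (this paper) |
|---|---|---|
| $\Delta\le\Lambda^{-2}$ | $\sqrt\chi+\chi\Delta$ [3] | $\sqrt\chi+\chi\Delta$ |
| $\Lambda^{-2}\le\Delta\le1$ | $\sqrt\chi+\chi\Delta$ [3] | $\sqrt\chi+\chi\sqrt\Delta/\Lambda$ |
| $1\le\Delta\le\Lambda$ | $\chi$ [7] | $\sqrt\chi+\chi\Delta/\Lambda$ |
| $\Delta\ge\Lambda$ | $\chi$ [7] | $\chi$ |

The main work is the upper bound. We run accelerated gossip at all dyadic time scales at once, each on the links that last through its own time block. None of these subgraphs need be connected. A multiscale Poincaré inequality shows that together they make as much progress as on a static graph.

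This method uses $O(\log\chi)$ vectors per link per round, and its coefficients depend on the graphs of the next $O(\sqrt\chi)$ rounds. The class of [7, 10] permits this, but WAVE needs no such knowledge. We also give a method without foresight, which uses long messages and loses a factor $\log n$.

Section 2 fixes the setting, Section 3 states the lower bound, and Section 4 presents the method. Proofs are in the supplementary material.

## 2 Definitions and Assumptions

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For $x\in\mathbb R^n$ let $\operatorname{Var}(x)=\min_\alpha\sum_v(x_v-\alpha)^2$. For an edge $e=\{u,v\}$ let $|\nabla_ex|=|x_u-x_v|$.

### 2.1 Objective Functions

As in [7], every $f_v$ is $L$-smooth and $\mu$-strongly convex. The lower bound uses functions on $\ell_2$. The upper bounds do not depend on the dimension.

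### 2.2 Decentralized Communication

Round $t$ uses a simple undirected graph $G_t=(V,E_t)$ with $|V|=n\ge2$ and unweighted Laplacian $\mathbf L_t$. A *journey* is a path whose edges are traversed in strictly increasing rounds, each in a round when it is present.

### 2.3 Slowly Changing Networks

**Definition 2.1.** Let $0<\lambda\le\Lambda$ and $\Delta>0$. A sequence $(G_t)$ belongs to $\mathcal N(\Lambda,\lambda,\Delta)$ if

1. $\lambda_2(\mathbf L_t)\ge\lambda$ and $\lambda_{\max}(\mathbf L_t)\le\Lambda$ for all $t$;
2. any $s$ consecutive transitions $E_t\to E_{t+1}$ insert or delete at most $\lceil\Delta s\rceil$ edges in total.

We put $\chi=\Lambda/\lambda$. For integer $\Delta$, condition 2 is the restriction studied in [10].

**Example 1.** The star with a moving centre from [7] has $\Lambda=n$, $\lambda=1$ and $\Delta\asymp n$. Here $T\asymp\chi$.

**Example 2.** Join two cliques of size $n/2$ by one bridge that moves in every round. Then $\Lambda\asymp n$, $\lambda\asymp1/n$ and $\Delta=2$. No connected spanning subgraph survives even two rounds, yet $T\asymp\sqrt\chi$.

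## 3 Lower Bounds

### 3.1 First-order Decentralized Algorithms

We use the class of [7, 10]. Each node has a memory, initially $\{0\}$. In a local step, node $v$ may form linear combinations of the vectors $x$, $\nabla f_v(x)$ and $\nabla f_v^*(x)$ with $x$ in its memory. In a communication round it may form linear combinations of vectors held by itself and its current neighbours. The choice of coefficients is unrestricted.

### 3.2 Main Results

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $\Lambda\ge C$, $\chi\ge C$, $\Delta>0$ and $\kappa>9$. Then there are a sequence in $\mathcal N(\Lambda,\lambda,\Delta)$ and functions $f_v$ such that, for every first-order decentralized algorithm, every vector $x$ held after $N$ communication rounds satisfies
$$\|x-x^*\|^2\ge\big(1-3/\sqrt\kappa\big)^{CN/T+4}\,\|x^*\|^2 .$$
Here $x^*\neq0$ is the solution of (1).

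**Corollary 3.2.** For $\kappa\ge36$ and all sufficiently small $\varepsilon$, reaching $\|x-x^*\|^2\le\varepsilon\|x^*\|^2$ takes $\Omega(T\sqrt\kappa\log\frac1\varepsilon)$ rounds.

### 3.3 Discussion

The hard sequence is periodic and fixed in advance, so the bound also applies to algorithms that know the schedule. The construction chooses $n$, whereas the matching upper bound holds for every $n$.

For constant $\Lambda$ and $\Delta=1$ we obtain $\Omega(\chi)$, which strengthens the logarithmic and constant regimes of [10].

For $\lambda\le1\le\Delta$ and large $\chi$, formula (2) has two thresholds. Acceleration is entirely lost exactly when $\Delta\gtrsim\Lambda$. It is entirely retained exactly when $\Delta\lesssim\Lambda/\sqrt\chi$.

## 4 Accelerated Gossip without a Connected Skeleton

### 4.1 Main Results

We describe gossip for scalar values. Vectors are treated coordinatewise. Call a matrix $P$ an *averaging operator* if $P\mathbf 1=\mathbf 1$ and $\mathbf 1^\top P=\mathbf 1^\top$.

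**Theorem 4.1.** Let $\tau=2^J\le\sqrt\chi$ for an integer $J\ge0$. Consider a window of $17\tau$ rounds that satisfies condition 1 of Definition 2.1 and contains at most
$$\tfrac18\min\{\Lambda\bar\lambda,\ \Lambda^2/\tau\}\tag{3}$$
edge changes. In this window Algorithm 1 applies an averaging operator $P$ with
$$\operatorname{Var}(Px)\le(1-\gamma\tau^2/\chi)\operatorname{Var}(x)\qquad\text{for all }x,$$
where $\gamma>0$ is an absolute constant. Each link carries $O(J+1)$ values per round.

Up to a constant, this is the progress of $\tau$ Chebyshev steps on a static graph.

**Corollary 4.2.** On every sequence in $\mathcal N(\Lambda,\lambda,\Delta)$, starting from any round, an averaging operator with $\operatorname{Var}(Px)\le\frac12\operatorname{Var}(x)$ can be applied in $O(T)$ rounds. Problem (1) can be solved to accuracy $\varepsilon$ with $O(T\sqrt\kappa\log\frac1\varepsilon)$ rounds and $O(\sqrt\kappa\log\frac1\varepsilon)$ gradient evaluations per node.

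**Corollary 4.3.** Suppose the nodes have identifiers and know $n,\Lambda,\lambda,\Delta,L,\mu$, but not the graphs. With messages of up to $n$ vectors, they can solve (1) in $O(T\log n\,\sqrt\kappa\log\frac1\varepsilon)$ rounds.

### 4.2 Blocks, Hosts and Loans

Fix a window as in Theorem 4.1 and put
$$\sigma=\Lambda/\tau,\qquad \rho=\tfrac14\min\{\sigma\bar\lambda,\ \sigma^2\}.$$
The bound (3) equals $\rho\tau/2$. Also
$$\sigma/\lambda=\chi/\tau\ge\tau\ge1.\tag{4}$$

**Blocks.** Halve the window repeatedly. A block $B$ of level $j\in\{0,\dots,J\}$ consists of $17\tau_B$ rounds, where $\tau_B=2^j$. Its parent is $B^+$. For the top block, all terms involving $B^+$ are omitted.

Let $H_B=\bigcap_{t\in B}E_t$, let $d_B(v)$ be the degree of $v$ in $H_B$, and let $k_B=\sigma\tau_B$. A vertex is *heavy* in $B$ if $d_B(v)\ge k_B$, and *light* otherwise. An edge of $H_B$ is heavy if both ends are heavy, and light otherwise.

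All degrees are below $\Lambda$, so nothing is heavy in the top block. A vertex that is heavy in $B^+$ is also heavy in $B$.

**Hosts.** We cluster the heavy vertices from the top block downwards. Separating vertices by degree and clustering those of high degree is familiar from additive spanners [1]. The greedy rule is that of the Vitali covering lemma.

Block $B$ inherits from $B^+$ its *centres* $c$, their *reservoirs* $R_c\subset V$, and the *hosts* $h_B(v)=h_{B^+}(v)$ of all vertices heavy in $B^+$. The other heavy vertices $v$ of $B$ are then processed one at a time.

- If an $H_B$-neighbour of $v$ lies in an existing reservoir $R_c$, set $h_B(v)=c$.
- Otherwise make $v$ a centre, set $h_B(v)=v$, and let $R_v$ be its neighbourhood in $H_B$.

Light vertices are their own hosts. By construction, the reservoirs of a block are disjoint, and each $R_c$ consists of $H_B$-neighbours of $c$. Every vertex is within distance 2 of its host in $H_B$.

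**Weights.** Contract each heavy vertex to its host. Let $F_B$ be a spanning forest of the resulting graph of heavy edges, and root each of its trees. Let $Y_B$ be the set of heavy edges of $B$ outside $H_{B^+}$ if $|H_B\setminus H_{B^+}|\le2\rho\tau_B$, and let $Y_B=\varnothing$ otherwise. For $e\in H_B$ define
$$w_B(e)=k_B\mathbf 1[e\in F_B]+\sum_{v\in e,\ v\text{ light in }B}\frac1{\sqrt{k_Bd_B(v)}},$$
$$W_B(e)=w_B(e)+w_{B^+}(e)+\frac{\mathbf 1[e\in Y_B]}{k_B}.$$
Both weights vanish outside $H_B$.

**Loans.** Let $m_B(u,c)$ be the total mass that vertex $u$ lends to host $c$ under the following rules.

- **(a)** For each $A\in\{B,B^+\}$, each $v$ light in $A$ and each $\{v,v'\}\in H_A$, vertex $v$ lends $(k_Ad_A(v))^{-1/2}$ to each of $h_B(v)$ and $h_B(v')$.
- **(b)** Each reservoir $R_c$ lends $k_B$ to $c$. For each $A\in\{B,B^+\}$ in which $c$ is a non-root centre, $R_c$ also lends $k_A$ to each of $c$ and the next centre towards the root in $F_A$. The members of $R_c$ contribute equal shares.
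- **(c)** Each vertex lends $\sqrt{\tau_B/\tau}$ to its host, or $1$ if $\tau_B=1$.

Write $m_B(u)=\sum_cm_B(u,c)$ and $M_B(c)=\sum_um_B(u,c)>0$.

**Lemma 4.4.** For every vertex $u$ and round $t$, we have $\sum_{B\ni t}m_B(u)\le33$. For every host $c$, the mass $M_B(c)$ is at least the total $W_B$-weight of the edges with exactly one end hosted by $c$.

The first bound does not depend on the number of levels. This is why no logarithm appears in the round complexity.

### 4.3 Accelerated Gossip with Loans

As in push-sum [6], we work with *parcels*. A parcel of mass $m$ and value $\xi$ has content $m\xi$ and energy $m\xi^2$. Splitting a parcel keeps its value. Merging parcels $(m_i,\xi_i)$ gives their weighted mean $\bar\xi$ and lowers the total energy by $\sum_im_i(\xi_i-\bar\xi)^2$.

Define
$$K_B(x)=\min_y\Big\{\sum_{u,c}m_B(u,c)(x_u-y_c)^2+\tau_B^2\sum_eW_B(e)|\nabla_ey|^2\Big\},\tag{5}$$
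where $y\in\mathbb R^V$ ranges over vectors with $y_v=y_{h_B(v)}$ for all $v$.

**Lemma 4.5.** There is a linear procedure $\mathrm{Mix}(B)$ that runs during $B$ on the links $H_B$, with $O(1)$ values per link per round. It takes a parcel $(m_B(u),x_u)$ from each $u$ and returns the same mass to $u$. It preserves the total content, leaves constant vectors unchanged, and lowers the total energy by at least $K_B(x)/8$.

Links that do not last through a level-0 block are handled by a Metropolis step. Let $X_t=E_t\setminus H_B$, where $B\ni t$ has level 0, and let $d_X$ denote degrees in $X_t$. Let $Q_t$ be the Laplacian of $X_t$ with edge weights $1/(2\max\{d_X(u),d_X(v)\})$. Then $0\preceq Q_t\preceq I$.

> **Algorithm 1. Accelerated gossip with loans**
>
> Each vertex $u$ starts with one parcel, its *stock*, of mass 67 and value $x_u$. In each round $t$ of the window:
>
> 1. For each block $B$ starting at $t$, let $x^B$ be the vector of stock values. Each $u$ splits two parcels of mass $m_B(u)$ from its stock. One enters $\mathrm{Mix}(B)$. The other is kept as a *deposit*.
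> 2. For all $B\ni t$ simultaneously, each $u$ merges mass $m_B(u)/(17\tau_B)$ of that deposit into its stock. Let $x^t$ be the resulting vector of stock values.
> 3. All running procedures $\mathrm{Mix}(B)$ advance by one round. In parallel, one unit of mass of each stock changes its value from $x^t$ to $(I-Q_t)x^t$ and is merged back.
> 4. For each block ending at $t$, the returned parcels are merged into the stocks.
>
> Output the final stock values $Px$.

By Lemma 4.4, the stock mass at the start of step 3 is at least $67-2\cdot33=1$.

### 4.4 A Multiscale Poincaré Inequality

Call a round $t$ *good* if $|E_t\setminus H_B|\le\rho\tau_B$ for all $B\ni t$. Put
$$\Psi_t(x)=\langle x,Q_tx\rangle+\sum_{B\ni t}\frac{K_B(x)}{\tau_B}.$$
The deposits ensure that the total energy loss of Algorithm 1 is at least a constant multiple of $\sum_t\Psi_t(x^t)$. The following inequality turns this loss into a contraction.

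**Lemma 4.6.** If $t$ is good, then $\operatorname{Var}(x)\lesssim(\chi/\tau)\,\Psi_t(x)$ for all $x\in\mathbb R^V$.

The proof glues the minimizers in (5) across the levels into one function of small energy on $G_t$. The difference between consecutive minimizers is first flattened so that it is constant across heavy edges. In a simple graph a heavy vertex has many distinct neighbours, and this keeps the flattening error small.

## 5 Conclusion

Over unweighted networks, the effect of $\Delta$ changes per round depends on how $\Delta$ compares with the degrees. Formula (2) gives the optimal network factor up to constants, and acceleration is available whenever $\Delta\ll\Lambda$. We do not know whether this factor can be attained with short messages and no knowledge of the schedule.

# Supplementary material

## A Proof of Theorem 3.1

Following [7, 10, 14], we slow the flow of information between two large sets and split Nesterov's chain function [12] between them.

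A *barrier of length $b$* is a sequence of $b$ graphs on $V$, together with disjoint sets $V_1,V_2$ of size $n/3$, that contains no journey from $V_1$ to $V_2$. The reversed sequence contains no journey from $V_2$ to $V_1$. The *periodic extension* of a barrier plays it forwards and backwards alternately.

**Lemma A.1.** There is an absolute constant $C_0$ such that, for all $\Lambda\ge1$, $\chi\ge1$ and $\Delta>0$, some barrier of length $b\gtrsim T$ has its periodic extension in $\mathcal N(C_0\Lambda,\lambda/C_0,C_0\Delta)$.

*Proof.* Write $\mathcal E=\sum_e|\nabla_ex|^2$ for the graph under consideration. For the spectral conditions it suffices to check that the degrees are $O(\Lambda)$ and that $\operatorname{Var}(x)\lesssim\mathcal E/\lambda$. We use two building blocks.

A *$D$-expander* is a simple graph with degrees $O(D)$ and $\operatorname{Var}(x)\lesssim\mathcal E/D$. One exists on any number of vertices that is at least $D$. For $D=1$, take a Margulis expander [5], discard loops and repeated edges, and attach the missing vertices as leaves, boundedly many per vertex. For general $D$, split the vertices into cliques of sizes between $D$ and $2D$, and join the cliques completely along the edges of a 1-expander.

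A *pipe* of width $w$ consists of layers $U_1,U_2,\dots$ of size $w$, with consecutive layers completely joined. Let $z_i$ be the mean of $x$ on $U_i$. Expanding the energy between consecutive layers gives
$$\sum_i\sum_{v\in U_i}(x_v-z_i)^2\le\frac{\mathcal E}w,\qquad (z_i-z_j)^2\le\frac{|i-j|\,\mathcal E}{w^2}.\tag{6}$$

**Static barrier.** Take a pipe of width $w=\lceil\Lambda\rceil$ with $3m$ layers, where $m=\lceil\sqrt\chi\rceil$. Let $V_1,V_2$ be its outer thirds. By (6), $\operatorname{Var}(x)\lesssim m^2\mathcal E/w\lesssim\mathcal E/\lambda$. Repeating this graph $m$ times gives a barrier. This proves the lemma whenever $T\lesssim\sqrt\chi$.

**Barrier for $\Delta\ge1$.** Put $T'=\min\{\chi,\Delta/(\lambda\bar\lambda)\}$. Since $\sqrt\Delta/\lambda\le1+\Delta/(\lambda\bar\lambda)$, we have $T\lesssim\sqrt\chi+T'$. We may therefore assume $T'\ge\sqrt\chi$. Let
$$m=\lceil T'\rceil,\qquad w=\lceil\lambda\rceil,\qquad D=\lceil\lambda m\rceil\le mw.$$
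Let $V_1,V_2$ be $D$-expanders on $mw$ vertices each. Let $U$ consist of $m$ groups $U_1,\dots,U_m$ of size $w$, with no edges inside $U$. Fix $D$-regular bipartite graphs between $U$ and $V_1$ and between $U$ and $V_2$. In round $t=1,\dots,m$, keep the edges from $U_i$ to $V_1$ if $i\le t$, and those from $U_i$ to $V_2$ if $i\ge t$.

By induction, journeys from $V_1$ reach only $V_1\cup U_1\cup\dots\cup U_t$ by the end of round $t$. So this is a barrier. The degrees are $O(D)=O(\Lambda)$. A transition changes $2wD$ edges. If $\lambda m\ge1$, then $wD\le4\bar\lambda\lambda m\le8\Delta$. Otherwise $w=D=1$.

Let $\alpha_1,\alpha_2$ be the means of $x$ on $V_1,V_2$. For $u\in U$ attached to $V_1$,
$$(x_u-\alpha_1)^2\le\frac2D\sum_{v\in V_1,\ v\sim u}\big[(x_u-x_v)^2+(x_v-\alpha_1)^2\big].$$
Hence the squared deviations from $\alpha_1$ over $V_1\cup\bigcup_{i\le t}U_i$ sum to $O(\mathcal E/D)$. The same holds for $\alpha_2$ over $V_2\cup\bigcup_{i\ge t}U_i$. Both sets contain $U_t$, so $w(\alpha_1-\alpha_2)^2\lesssim\mathcal E/D$. Therefore $\operatorname{Var}(x)\lesssim m\mathcal E/D\le\mathcal E/\lambda$.

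**Barrier for $\Delta<1$.** Let
$$q=\lceil1/\Delta\rceil,\qquad w=\lceil\Lambda\rceil,\qquad \ell=q\lceil w/\sqrt q\rceil\asymp\max\{1/\Delta,\ \Lambda/\sqrt\Delta\}.$$
Then $T\lesssim\sqrt\chi+\chi/\ell$, so we may assume $\ell^2\le\chi$. Put $m=9\ell\lceil\chi/\ell^2\rceil\asymp\chi/\ell$.

Take a pipe of width $w$ with $m$ layers, and 1-expanders $V_1,V_2$ on $mw$ further vertices each. In every layer $i$ divisible by $2q$, mark one vertex as a *tap* and assign it private partners in $V_1$ and $V_2$. Number the rounds $t=m/3,\dots,2m/3-1$. In round $t$, the tap in layer $i$ is joined to its partner in $V_1$ if $i\le t$, and to its partner in $V_2$ if $i>t+q$.

Journeys from $V_1$ again reach only $V_1\cup U_1\cup\dots\cup U_t$ by the end of round $t$. So this is a barrier of length $m/3$. Each graph lasts $q$ rounds and differs from the next in one edge. The degrees are $O(\Lambda)$.

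Let $\alpha_1,\alpha_2$ be the means on $V_1,V_2$. By (6) and the expansion of $V_1$, the sum of $(z_i-\alpha_1)^2$ over the layers tapped to $V_1$ is $O(\mathcal E)$. Any $2\ell$ consecutive layers in $[1,t]$ include $\ell/q$ such layers. One of them therefore satisfies
$$(z_i-\alpha_1)^2\lesssim q\mathcal E/\ell\le\ell\mathcal E/w^2.$$
The same holds for $\alpha_2$ and any $2\ell$ consecutive layers in $(t+q,m]$. Both ranges contain at least $2\ell$ layers.

By (6), each $z_i$ is thus within $O(\sqrt{\ell\mathcal E}/w)$ of $\alpha_1$ or $\alpha_2$, and $z_t$ is that close to both. Since $\ell\ge w$,
$$\operatorname{Var}(x)\lesssim\mathcal E+mw\cdot\frac{\ell\mathcal E}{w^2}\lesssim\frac{m\ell}{w}\mathcal E\lesssim\frac{\mathcal E}\lambda.\qquad\square$$

*Proof of Theorem 3.1.* Apply Lemma A.1 to $(\Lambda/C_0,C_0\lambda,\Delta/C_0)$. This changes $T$ by a bounded factor and gives a barrier of length $b\gtrsim T$ whose extension lies in $\mathcal N(\Lambda,\lambda,\Delta)$. Define
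$$f_v(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\cdot\begin{cases}(x_1-1)^2+\sum_{i\ge1}(x_{2i}-x_{2i+1})^2,&v\in V_1,\\ \sum_{i\ge1}(x_{2i-1}-x_{2i})^2,&v\in V_2,\\ 0,&\text{otherwise.}\end{cases}$$
These functions are $L$-smooth and $\mu$-strongly convex. The optimality conditions give $x_i^*=r^i$, where $r\in(0,1)$ solves $(1-r)^2=6r/(\kappa-1)$. In particular, $r\ge1-3/\sqrt\kappa$.

Let $S_p$ be the span of the first $p$ coordinate vectors. The maps $\nabla f_v$ and $\nabla f_v^*$ preserve $S_p$, unless $v\in V_1$ and $p$ is even, or $v\in V_2$ and $p$ is odd. In those cases they map $S_p$ into $S_{p+1}$.

Let $t_p$ be the number of rounds completed when some memory first leaves $S_{p-1}$. For odd $p$, the first vector outside $S_p$ is produced in $V_2$ from a vector outside $S_{p-1}$, and such vectors originate only in $V_1$. So the rounds $(t_p,t_{p+1}]$ contain a journey from $V_1$ to $V_2$. For even $p$ they contain a journey from $V_2$ to $V_1$.

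Thus $(t_p,t_{p+2}]$ never lies within a single pass of the barrier. By induction, $t_{2i+1}>ib$ for $i\ge1$. After $N$ rounds all memories therefore lie in $S_{2i}$ with $i=\lfloor N/b\rfloor+1$, and
$$\|x-x^*\|^2\ge r^{4i}\|x^*\|^2\ge r^{4N/b+4}\|x^*\|^2.$$
Corollary 3.2 follows by taking logarithms. $\square$

## B Proof of Lemma 4.6

**Lemma B.1.** Let $g$ be a function on the vertices of a graph $F$. Let $U\subset\mathbb R$ be the union, over the edges of $F$, of the intervals between the values of $g$ at the two ends. Then its Lebesgue measure satisfies
$$|U|^2\le12\,\|g\|\Big(\sum_{e\in F}|\nabla_eg|^2\Big)^{1/2}.$$

*Proof.* Let $l_c$ be the largest $|\nabla_eg|$ over the edges at $c$, or $0$ if there are none. Fix $\delta>0$. A point of $U$ above $\delta$ lies in $[g_c-l_c,g_c]$ for some $c$ with $g_c>\delta$. The symmetric statement holds below $-\delta$. At most $\|g\|^2/\delta^2$ vertices have $|g_c|>\delta$, so Cauchy–Schwarz gives
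$$|U|\le2\delta+\frac{\|g\|}\delta\Big(2\sum_{e\in F}|\nabla_eg|^2\Big)^{1/2}.$$
Minimize over $\delta$. $\square$

Fix a good round $t$, and let $B_0\subset\dots\subset B_J$ be the blocks containing it. We use the index $j$ for the objects of $B_j$. Let $y^j$ attain the minimum in $K_j(x)$, and put $a_j=K_j(x)/\tau_j$. With $\Psi=\Psi_t(x)$ we have $\sum_ja_j\le\Psi$.

**Step 1. Flattening.** For $j<J$ put $g^j=y^j-y^{j+1}$. A vertex heavy in $B_{j+1}$ has the same host in $B_j$, so $g^j$ takes the same value at this vertex and at its host.

For a centre $c$ of $B_{j+1}$, compare both $y^j_c$ and $y^{j+1}_c$ with the mean of $x$ on $R_c$. Loan (b) and Jensen's inequality give the first estimate below, where the sum runs over the centres of $B_{j+1}$. The second holds because $W_j,W_{j+1}\ge k_{j+1}$ on $F_{j+1}$:
$$\sum_c(g^j_c)^2\lesssim\frac{\tau_j(a_j+a_{j+1})}{k_j},\qquad\sum_{e\in F_{j+1}}|\nabla_eg^j|^2\lesssim\frac{a_j+a_{j+1}}{k_j\tau_j}.$$
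Apply Lemma B.1 to $g^j$ on the forest $F_{j+1}$. The resulting set $U_j$ has measure $\delta_j$ with
$$\delta_j^2\lesssim\frac{a_j+a_{j+1}}{\sigma2^j}.\tag{7}$$
Define
$$\psi^j_v=\int_0^{g^j_v}\mathbf 1[s\notin U_j]\,ds.$$
Then $\|\psi^j-g^j\|_\infty\le\delta_j$, $|\psi^j_v|\le|g^j_v|$ and $|\nabla_e\psi^j|\le|\nabla_eg^j|$. Moreover, $\psi^j$ is constant on each tree of $F_{j+1}$. Hence $|\nabla_e\psi^j|=0$ on every heavy edge of $B_{j+1}$.

**Step 2. The glued function.** Put
$$\xi=y^J+\sum_{j<J}\psi^j,\qquad\eta_i=\sum_{j=i}^{J-1}\delta_j.$$
Since $y^i=y^J+\sum_{j=i}^{J-1}g^j$, for every $i$ we have
$$\Big\|\xi-y^i-\sum_{j<i}\psi^j\Big\|_\infty\le\eta_i.\tag{8}$$
Cauchy–Schwarz gives $\eta_i^2\lesssim\sum_{j\ge i}2^{(j-i)/2}\delta_j^2$. With (7) and $\rho\le\sigma^2$, this yields
$$\rho\sum_i2^i\eta_i^2\lesssim\rho\sum_j2^j\delta_j^2\lesssim\sigma\Psi.\tag{9}$$
Loan (c) gives $\|y^j-x\|^2\le2^{(j-J)/2}\tau a_j$. Therefore
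$$\|\xi-x\|^2\le\Big(3\sum_j\|y^j-x\|\Big)^2\lesssim\tau\Psi.\tag{10}$$

**Step 3. Edges of $H_0$.** For $e\in H_0$, let $i=i(e)$ be the largest index with $e\in H_i$. By (8),
$$|\nabla_e\xi|\le|\nabla_ey^i|+2\eta_i+\sum_{j<i}|\nabla_e\psi^j|.$$
We bound the sum of squares of each of the three terms. Since $t$ is good, for $i<J$ we have
$$|H_i\setminus H_{i+1}|\le|E_t\setminus H_{i+1}|\le2\rho\tau_i.\tag{11}$$

*First term.* If $e$ is light in $B_i$, then $w_i(e)\ge1/k_i$. If it is heavy, then $i<J$ and $e\in Y_i$ by (11). In both cases $W_i(e)\ge1/k_i$. These terms contribute at most $\sum_ik_iK_i(x)/\tau_i^2\le\sigma\Psi$.

*Second term.* Since $\eta_J=0$, estimates (9) and (11) bound this contribution by $O(\sigma\Psi)$.

*Third term.* Only those $j<i$ for which $e$ is light in $B_{j+1}$ contribute. Let $d_{j+1}(e)$ be the smaller of the degrees of its ends in $H_{j+1}$. For these $j$,
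$$\frac1{k_{j+1}w_{j+1}(e)}\le\sqrt{\frac{d_{j+1}(e)}{k_{j+1}}}.$$
The ratio under the root is below 1 and at least halves from one level to the next. So the right sides sum to at most 4, and Cauchy–Schwarz gives
$$\Big(\sum_{j<i}|\nabla_e\psi^j|\Big)^2\le4\sum_{j<J}k_{j+1}w_{j+1}(e)|\nabla_eg^j|^2.$$
Both $W_j$ and $W_{j+1}$ dominate $w_{j+1}$. Summing over $e$ therefore gives $O\big(\sigma\sum_j(a_j+a_{j+1})\big)$.

Altogether,
$$\sum_{e\in H_0}|\nabla_e\xi|^2\lesssim\sigma\Psi.\tag{12}$$

**Step 4. Edges of $X_t$.** There are at most $\rho$ of these edges. Let $Z=\{v:d_X(v)>\sigma\}$. Then $|Z|\le2\rho/\sigma\le\bar\lambda/2$. In particular, $Z$ is empty if $\lambda\le1$, so $|Z|\le\lambda/2$ in all cases.

For $e=\{u,v\}\in X_t$ disjoint from $Z$, estimate (8) with $i=0$ gives
$$|\nabla_e\xi|\le|\nabla_ex|+|x_u-y^0_u|+|x_v-y^0_v|+2\eta_0.$$
Such an edge has weight at least $1/(2\sigma)$ in $Q_t$, and each vertex meets at most $\sigma$ such edges. Loan (c) gives $\|x-y^0\|^2\le a_0$, and (9) gives $\rho\eta_0^2\lesssim\sigma\Psi$. Together with (12),
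$$\sum_{e\in E_t,\ e\cap Z=\varnothing}|\nabla_e\xi|^2\lesssim\sigma\Psi.\tag{13}$$

**Step 5. The spectral gap.** Deleting a vertex lowers the algebraic connectivity of a simple graph by at most 1 [4]. Thus $G_t-Z$ satisfies the Poincaré inequality with gap $\lambda/2$. Let $\alpha$ be the mean of $\xi$ outside $Z$. By (13), (10) and (4),
$$\sum_{v\notin Z}(x_v-\alpha)^2\lesssim\frac\sigma\lambda\Psi+\tau\Psi\lesssim\frac\chi\tau\Psi.$$

It remains to treat $v\in Z$. We have $d_X(v)>\sigma\ge\lambda\ge2|Z|$, so at least half of the $X_t$-neighbours of $v$ lie outside $Z$. The edges to them have weight $1/(2d_X(v))$ in $Q_t$. Averaging over these neighbours $u$ gives
$$(x_v-\alpha)^2\le\frac4{d_X(v)}\sum_u\big[(x_v-x_u)^2+(x_u-\alpha)^2\big].$$
Since $4|Z|/\sigma\le2$, summing over $Z$ yields
$$\sum_{v\in Z}(x_v-\alpha)^2\le8\langle x,Q_tx\rangle+2\sum_{u\notin Z}(x_u-\alpha)^2\lesssim\frac\chi\tau\Psi.\qquad\square$$

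## C Remaining Proofs for Section 4

### C.1 Proof of Lemma 4.4

Fix $u$ and the chain of blocks containing $t$.

In rule (a), a block $A$ in which $u$ is light costs $2\sqrt{d_A(u)/k_A}$ and is counted at most twice. The ratio $d_A(u)/k_A$ is below 1 and at least halves at each step upwards. The total is at most $4\sum_{i\ge0}2^{-i/2}<14$.

For rule (b), every reservoir of the chain is a reservoir of its level-0 block. So $u$ lies in at most one of them, say $R_c$. If $c$ was created at level $i$, then $|R_c|\ge\sigma2^i$, and $R_c$ lends at most $7\sigma2^j$ at each level $j\le i$. The share of $u$ is at most 14.

Rule (c) costs less than 5. This proves the first claim.

For the second claim, rules (a) and (b) deliver each term of $w_B(e)+w_{B^+}(e)$ to the hosts of both ends of $e$. The ends of edges in $Y_B$ are hosted by centres. The terms $1/k_B$ on these edges total at most $2\rho\tau_B/k_B\le\sigma/2\le k_B$, which is covered by the first loan in (b). $\square$

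### C.2 Proof of Lemma 4.5

Each host $c$ merges the parcels lent to it and obtains a value $\bar x_c$ of mass $M_B(c)$. The energy drops by
$$\Gamma=\sum_{u,c}m_B(u,c)(x_u-\bar x_c)^2.$$
Let $\hat{\mathbf L}$ be the Laplacian induced by $W_B$ on the hosts, let $M=\operatorname{diag}(M_B(c))$, and put $S=(2M)^{-1}\hat{\mathbf L}$. This operator is self-adjoint for the $M$-weighted inner product. By Lemma 4.4 its spectrum lies in $[0,1]$. Minimizing (5) in an eigenbasis gives
$$K_B(x)=\Gamma+\Big\langle\bar x,\ \frac{2\tau_B^2S}{1+2\tau_B^2S}\,\bar x\Big\rangle_M.\tag{14}$$

The hosts compute $z=p(S)\bar x$ and return every loan with value $z_c$. Here $p$ is the fourth-kind Chebyshev polynomial of degree $\tau_B$ used in multigrid smoothing [9]. With $N=2\tau_B+1$ and $\theta\in[0,\pi/2]$, it is given by
$$p(\sin^2\theta)=\frac{\sin N\theta}{N\sin\theta}=\frac1N\sum_{|i|\le\tau_B}\cos2i\theta.$$
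Since $p(0)=1$, the procedure preserves the total content and constant vectors.

Let $s=\sin^2\theta$. If $N\sin\theta\ge2$, then $p(s)^2\le1/4$. Otherwise $\theta<\pi/N$, so $0\le p(s)\le1$ and
$$1-p(s)^2\ge1-p(s)=\frac4N\sum_{i=1}^{\tau_B}\sin^2i\theta\ge\frac8{3\pi^2}\tau_B^2\theta^2\ge\frac{\tau_B^2s}4.$$
In both cases $1-p(s)^2\ge\frac18\min\{1,2\tau_B^2s\}$. By (14), the total energy drop $\Gamma+\|\bar x\|_M^2-\|z\|_M^2$ is at least $K_B(x)/8$.

A multiplication by $S$ takes five rounds: two from the hosts to their vertices, one across the edges, and two back. Every loan travels at most six hops each way, the longest route being from $R_c$ through $c$ to an adjacent centre. The total is $12+5\tau_B\le17\tau_B$ rounds.

A route from a vertex to its host $c$ passes through a member of $R_c$. Reservoirs are disjoint, so each relay serves one centre and can add up its messages. Hence each link carries $O(1)$ values per round. $\square$

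### C.3 Proof of Theorem 4.1

Every operation of Algorithm 1 is linear and preserves the total content and constant vectors. At the end all mass is back in the stocks. So $P$ is an averaging operator, and the total energy drop is
$$\mathcal D=67\big(\operatorname{Var}(x)-\operatorname{Var}(Px)\big).$$
Write $\|x\|_B^2=\sum_um_B(u)x_u^2$. Counting only the losses in $\mathrm{Mix}$, in the merges of step 2, and in the Metropolis steps, we get
$$\mathcal D\ge\frac18\sum_BK_B(x^B)+\sum_B\sum_{t\in B}\frac{\|x^B-x^t\|_B^2}{17\tau_B}+\sum_t\langle x^t,Q_tx^t\rangle.\tag{15}$$
Definition (5) implies $K_B(x^t)\le2K_B(x^B)+2\|x^B-x^t\|_B^2$. For the top block, $x^B=x$ and $m_B(u)\ge1$. Hence (15) gives
$$\sum_t\Psi_t(x^t)\lesssim\mathcal D,\qquad\sum_t\|x-x^t\|^2\le17\tau\mathcal D.\tag{16}$$

A round that is not good lies in a block $B$ containing more than $\rho\tau_B$ changes. The maximal such blocks are disjoint, and the window contains at most $\rho\tau/2$ changes. So at least half of the rounds are good.

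Sum the inequality $\operatorname{Var}(x)\le2\operatorname{Var}(x^t)+2\|x-x^t\|^2$ over the good rounds. Lemma 4.6, (16) and (4) give
$$\tau\operatorname{Var}(x)\lesssim\frac\chi\tau\mathcal D+\tau\mathcal D\lesssim\frac\chi\tau\mathcal D.$$
This is the claimed contraction. In each round $J+1$ blocks are active, which gives the message bound. $\square$

### C.4 Proof of Corollary 4.2

Put
$$\tau_*=\min\Big\{\sqrt\chi,\ \max\Big\{1,\ \frac1\Delta,\ \min\Big\{\frac{\Lambda\bar\lambda}\Delta,\frac\Lambda{\sqrt\Delta}\Big\}\Big\}\Big\},$$
so that $T\asymp\chi/\tau_*$. If $\tau_*<544$, then $\lceil\chi\rceil$ steps of plain gossip $I-\mathbf L_t/\Lambda$ suffice.

Otherwise let $\tau$ be the largest power of two not exceeding $\tau_*/544$. Two consecutive windows contain at most $\lceil34\tau\Delta\rceil$ changes.

- If $34\tau\Delta\le1$, one of the two windows contains no change.
- If $34\tau\Delta>1$, then $\tau_*>\max\{1,1/\Delta\}$, so $544\tau\le\min\{\Lambda\bar\lambda/\Delta,\Lambda/\sqrt\Delta\}$. The number of changes is at most $68\tau\Delta$, which is within the bound (3).

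Thus Theorem 4.1 applies to at least one window of every pair. Run Algorithm 1 in that window and stay idle in the other. After $O(\chi/\tau^2)$ pairs, that is, $O(\chi/\tau)=O(T)$ rounds, the variance has been halved.

For optimization we use ADOM+ [7, Theorem 4 and Section 5]. Suppose its $k$-th iteration can multiply by a matrix $\mathbf W_k$, not necessarily symmetric, with $\mathbf W_k\mathbf 1=0$, $\mathbf 1^\top\mathbf W_k=0$ and $\|\mathbf W_kx-x\|^2\le\frac12\|x\|^2$ for all $x\perp\mathbf 1$. Then ADOM+ reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log\frac1\varepsilon)$ iterations. Each iteration uses one gradient per node and two products with $\mathbf W_k$, which can run in parallel. Take $\mathbf W_k=I-P_k$, where $P_k$ are the successive variance-halving operators. $\square$

### C.5 Proof of Corollary 4.3

We adapt the spectral diameter argument of [2]. Fix any sequence in the class and any starting round. Let $P$ be the product of $\lfloor2\log_2n\rfloor+1$ consecutive operators from Corollary 4.2. Then
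$$\Big\|P-\frac1n\mathbf 1\mathbf 1^\top\Big\|<\frac1n,$$
so every entry of $P$ is positive. A nonzero entry $P_{uv}$ requires a journey from $v$ to $u$. Hence every ordered pair of vertices is joined by a journey within $O(T\log n)$ rounds.

This conclusion is a property of the graph sequence, and the nodes need not know $P$ to use it. By flooding labelled gradients for $O(T\log n)$ rounds, every node obtains $\nabla f$ exactly at the common current point. All nodes can then run the same copy of Nesterov's method [12], which needs $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients. $\square$
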